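\documentclass[12pt]{iopart}
\usepackage{iopams}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\par\noindent\textit{Proof.} }{\hfill$\square$\par\medskip}
\newcommand{\Prob}{\mathrm{Prob}}

\begin{document}

\title[Minimum time for laser control of a cavity and a mirror]{The minimum time for approximate laser control of a cavity and an undamped mirror is half a period}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{indented}
\item[]
\end{indented}

\begin{abstract}
Optimal control of the linearized optomechanical Hamiltonian produces two-mode squeezed states within a fraction of a mechanical period. In this article we ask how far such protocols can be taken when the radiation pressure interaction is not linearized. The system is one cavity mode coupled to one undamped mechanical mode, and the only control is a laser of unrestricted amplitude and phase. First, we show that in half a period or less, the fidelity with which a two-mode squeezed vacuum can be prepared from the vacuum is bounded by an explicit number smaller than one. Next, we show that in any longer time every unitary of the two modes can be approximated on any finite-dimensional subspace, for every nonzero single-photon coupling $g_0$ and every cavity decay rate. The threshold for approximate control is thus exactly half a period. Finally, we find the price of going faster. For a fixed shorter time and a fixed fidelity below one but above that of product states, preparing a displaced target needs a mirror recoil of order $1/g_0$ as $g_0\to0$, and a recoil of this order suffices.
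\end{abstract}

\section{Introduction}

In cavity optomechanics, light stored in a resonator pushes a movable mirror, while the position of the mirror shifts the frequency of the light \cite{Aspelmeyer14}. The force of a single photon is usually tiny, so the cavity is driven strongly and the dynamics is linearized around the classical motion. This description underlies the pulsed generation of optomechanical entanglement, which was proposed in \cite{Hofer11} and observed in \cite{Palomaki13}.

The linearized model also allows operations faster than the mechanical oscillation, such as cooling \cite{Machnes12} and squeezing \cite{Bennett18}. Stefanatos \cite{Stefanatos17} treated the preparation of a two-mode squeezed vacuum as an optimal control problem for the linearized coupling. He obtained the squeezing parameters $r=1.8990$ in half a period and $r=0.8336$ in a quarter of a period. Later work has optimized other controls numerically \cite{Pitchford20,Chen24}, and the speed limit estimated in \cite{Chen24} tends to zero as the coupling grows. Beyond linearization, it has been proposed to amplify the single-photon interaction with a mechanical parametric drive \cite{Lemonde16}, or to create particular non-Gaussian states with light pulses \cite{Clarke25}. Another route to such states is to add a two-level system \cite{Bergholm19}.

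In the present paper we keep the initial state and the target of \cite{Stefanatos17}, remove the bound on the control, and restore the two terms that linearization leaves out. One is the mean radiation force, which has a fixed sign even when the linearized coupling changes sign. The other is the cubic interaction between the fluctuations. We consider one cavity mode, possibly lossy, and one undamped mechanical mode, with the laser as the only control. We prove that the force keeps the target out of reach for durations up to and including half a period. For every longer duration, the cubic term makes it possible to approximate any unitary of the two modes. For a fixed duration below half a period and weak single-photon coupling, we also find, up to a constant factor, the recoil needed to prepare a displaced copy of the target.

The half period has a classical origin. The control of oscillators by forces of one sign was studied in \cite{Saperstone71}, and the cancellation of two equal kicks half a period apart is the basis of input shaping \cite{Singer90}. The classical argument constrains only mean values, which a component of arbitrarily small probability can change at will, so it gives no bound on a fidelity. We replace it by a monotonicity law for whole probability distributions. Among infinite-dimensional quantum systems with unbounded controls, some are known to need a positive control time \cite{Beauchard14} and others to need none \cite{Beauchard24}, while computing this time is regarded as difficult \cite{Boscain13}. We know of no earlier determination of it for the optomechanical system, nor of an earlier proof that the laser alone makes this system approximately controllable.

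Section \ref{sec:model} introduces the model and the target state, and section \ref{sec:frame} relates them to the linearized problem. Section \ref{sec:limits} proves the lower bounds, and section \ref{sec:construction} constructs the controls that match them. In section \ref{sec:examples} we return to the two examples of \cite{Stefanatos17}, and section \ref{sec:conclusion} contains our conclusions.

\section{Optomechanical entanglement without linearization}
\label{sec:model}

Let $a,b$ be the annihilation operators of the cavity and the mirror. We write
\[
n=a^\dagger a,\quad m=b^\dagger b,\quad a=\frac{X+iP}{\sqrt2},\quad b=\frac{x+ip}{\sqrt2},
\]
and denote the number states by $|j,k\rangle$. Time is measured in units of the inverse mechanical frequency $1/\omega_m$, so half a period is $\pi$. The Hamiltonian of the driven system is \cite{Aspelmeyer14}
\begin{equation}\label{H}
H=-\Delta n+m-\epsilon\,n(b+b^\dagger)+f(t)a^\dagger+\bar f(t)a .
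\end{equation}
Here $\Delta$ is any real detuning and $\epsilon=g_0/\omega_m>0$ is the single-photon coupling. The drive $f$ is any piecewise continuous complex function on $[0,T]$. The state obeys
\begin{equation}\label{master}
\dot\rho=\mathcal L\rho=-i[H,\rho]+\kappa\left(a\rho a^\dagger-\frac{n\rho+\rho n}{2}\right),
\end{equation}
where $\kappa\geq0$ is the cavity decay rate. The lossless case $\kappa=0$, considered in \cite{Stefanatos17}, is included throughout.

The task of \cite{Stefanatos17} is to transfer the vacuum $|0,0\rangle$ to
\begin{equation}\label{target}
|\psi_r\rangle=e^{-i\pi n/2}e^{r(a^\dagger b^\dagger-ab)}|0,0\rangle
=\frac{1}{\cosh r}\sum_{j=0}^\infty(-i\tanh r)^j|j,j\rangle .
\end{equation}
The fidelity of a state $\rho$ with a unit vector $\psi$ is $\langle\psi|\rho|\psi\rangle$. We need two properties of (\ref{target}). Its largest Schmidt weight is $1/\cosh^2r$, so no product state has a larger fidelity with it, and the vacuum attains this value. Its mechanical reduced state is thermal, so every quadrature
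\begin{equation}
x_\varphi=e^{i\varphi m}xe^{-i\varphi m}=x\cos\varphi+p\sin\varphi
\end{equation}
has the same probability density $q_r$ and tail $I_r$, namely
\begin{equation}
q_r(y)=\frac{e^{-y^2/w_r^2}}{\sqrt\pi\,w_r},\quad I_r(c)=\int_c^\infty q_r(y)\,dy,\quad w_r=\sqrt{\cosh2r}.
\end{equation}

Since (\ref{H}) is cubic and unbounded below, we specify what a solution is. Put $N=1+n^2+m$. An operator $\sigma$ is \emph{smooth} if the trace norms $\|N^l\sigma N^l\|_1$ are finite for all $l$. Equivalently, its integral kernel is a Schwartz function. A path of smooth Hermitian operators is \emph{regular} if it is continuous and piecewise $C^1$ in all these norms.

\begin{lemma}\label{lem:solution}
For every smooth initial state, (\ref{master}) has a unique regular solution, and this solution consists of states. For every regular path $\sigma(t)$,
\begin{equation}\label{duhamel}
\|\rho(T)-\sigma(T)\|_1\leq\|\rho(0)-\sigma(0)\|_1+\int_0^T\|\dot\sigma-\mathcal L\sigma\|_1\,dt .
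\end{equation}
\end{lemma}

\begin{pf}
We use a standard truncation argument. Let $\Pi_J$ project on the states $|j,k\rangle$ with $j,k\leq J$. Replacing $H$ by $H_J=\Pi_JH\Pi_J$ gives a finite-dimensional Lindblad equation. Its propagators contract the trace norm, so it satisfies (\ref{duhamel}) by variation of constants. Let $\rho_J$ be its solution starting from $\Pi_J\rho(0)\Pi_J$.

Each column of $H$ has at most four off-diagonal entries. A change of the phonon number has amplitude $O(j\sqrt{k+1})$ and changes $N$ by one. A change of the photon number has amplitude $O(\sqrt{j+1})$ and changes $N$ by $O(j+1)$. In both cases the amplitude times the change is $O(N)$, and the two values of $N$ are comparable. Hence $N^{-l/2}[H_J,N^l]N^{-l/2}$ is bounded uniformly in $J$ and $t$. Photon loss can only decrease $\langle N^l\rangle$. By Gronwall's inequality, all the norms $\|N^l\rho_JN^l\|_1=\Tr(N^{2l}\rho_J)$ are bounded uniformly in $J$ and $t$.

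It follows that $\rho_J$ solves every larger truncation up to an error $O(1/J)$ in trace norm. The sequence $\rho_J$ is therefore Cauchy in trace norm, and by the moment bounds it converges in all the norms. Its limit is a regular solution. Applying the truncated inequality to $\Pi_J\sigma\Pi_J$ and letting $J\to\infty$ gives (\ref{duhamel}), which implies uniqueness.
\end{pf}

The evolution thus contracts the trace distance $d(\rho,\sigma)=\|\rho-\sigma\|_1/2$, and it extends to all initial states by continuity. We mostly use (\ref{duhamel}) with $\sigma=|\chi\rangle\langle\chi|$, where $\chi(t)$ is a $C^1$ path of normalized Schwartz functions and $\rho(0)=\sigma(0)$. Since $\|a\chi\|^2\leq\|n\chi\|$, it then gives
\begin{equation}\label{pure}
d(\rho(T),\chi(T))\leq\int_0^T\left(\|i\dot\chi-H\chi\|+\kappa\|n\chi\|\right)dt ,
\end{equation}
where we identify a unit vector with its projector.

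\section{Entanglement creation as a control problem in a moving frame}
\label{sec:frame}

The classical motion associated with a drive $f$ is the solution of
\begin{eqnarray}
i\dot\alpha=-(\Delta+2\epsilon\,\mathrm{Re}\,\beta+i\kappa/2)\alpha+f,\label{alpha}\\
i\dot\beta=\beta-\epsilon|\alpha|^2,\qquad \dot\theta=\Delta+2\epsilon\,\mathrm{Re}\,\beta,\label{classical}
\end{eqnarray}
with $\alpha(0)=\beta(0)=\theta(0)=0$. It exists on all of $[0,T]$ because $|\alpha|\leq\int|f|$. With the displacement operators $D_a(\alpha)=e^{\alpha a^\dagger-\bar\alpha a}$ and $D_b(\beta)=e^{\beta b^\dagger-\bar\beta b}$, set
\begin{equation}
\rho=R\tilde\rho R^\dagger,\quad R=D_a(\alpha)D_b(\beta)e^{i\theta n},\quad g=-\epsilon\alpha e^{-i\theta}.
\end{equation}
Equations (\ref{alpha}) and (\ref{classical}) cancel the terms linear in $a$ and $b$, as well as the detuning. Therefore $\tilde\rho$ obeys (\ref{master}), with the same loss term and with the Hamiltonian
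\begin{equation}\label{K}
K=m+(ga^\dagger+\bar ga)(b+b^\dagger)-\epsilon\,n(b+b^\dagger).
\end{equation}
No approximation has been made. The motion of the frame is given by
\begin{eqnarray}
\beta(t)=\frac{i}{\epsilon}\int_0^te^{-i(t-s)}|g(s)|^2ds,\label{beta}\\
\theta(t)=\Delta\,t+2\int_0^t[1-\cos(t-s)]\,|g(s)|^2ds.\label{theta}
\end{eqnarray}

We call a smooth complex function $g$ with compact support in $(0,T)$ a \emph{pulse}. Every pulse comes from a smooth drive. Indeed, (\ref{beta}) and (\ref{theta}) determine $\beta$ and $\theta$, then $\alpha=-ge^{i\theta}/\epsilon$, and (\ref{alpha}) determines $f$. For a pulse, $\alpha(T)=0$.

Lemma \ref{lem:solution} and (\ref{pure}) carry over to the moving frame, with $K$ in place of $H$. We shall also use (\ref{K}) with $\epsilon=0$, regarding $g$ as the control. In that case the proof of the lemma applies with $N=1+n+m$, since every amplitude is $O(N)$ and changes $N$ by at most two.

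The problem of \cite{Stefanatos17} is obtained, after a rotation of the cavity phase, by dropping the last term of (\ref{K}) and taking $e^{it}g(t)$ real with $|g|\leq G$. It is therefore a problem about $\tilde\rho$. In the laboratory the mirror also carries the recoil $\beta(T)$, which depends on $|g|^2$ and is unaffected by switching the sign of $g$.

\section{Analysis of protocols within half a period}
\label{sec:limits}

Our lower bounds rest on the following fact. During half a period, probability can cross a suitable rotating line in the mechanical phase plane in only one direction.

\begin{lemma}\label{lem:monotone}
Let $T\leq\phi\leq\pi$. For every drive, every initial state and every real $c$, the probability $\Prob_{\rho(t)}(x_{\phi-t}>c)$ is nondecreasing on $[0,T]$.
\end{lemma}

\begin{pf}
Let the initial state be smooth, and let $h$ be a smooth nondecreasing function whose derivative has compact support. The observable $O=h(x_{\phi-t})$ satisfies $\partial_tO+i[m,O]=0$. It commutes with all cavity operators, so the detuning, the drive and the loss do not contribute to the derivative of its mean. Since $[x,x_\varphi]=i\sin\varphi$, the interaction gives
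\begin{equation}\label{current}
\frac{d}{dt}\langle O\rangle=\sqrt2\,\epsilon\sin(\phi-t)\,\langle n\,h'(x_{\phi-t})\rangle .
\end{equation}
The operators $n$ and $h'(x_{\phi-t})$ are nonnegative and commute, and $0\leq\phi-t\leq\pi$. Thus (\ref{current}) is nonnegative. Now let $h$ tend boundedly and pointwise to the indicator of $(c,\infty)$, and approximate a general initial state in trace norm.
\end{pf}

The density $q_r$ has a heavier left tail than the vacuum density $q_0$, and by the lemma this tail cannot be filled. To quantify the effect, let $r>0$ and consider $(q_r/q_0)I_0-I_r$ on $(-\infty,0]$. This function tends to $+\infty$ on the left and is negative at zero. Its derivative $(q_r/q_0)'I_0$ is negative in between. It therefore has a unique negative zero $c_r$.

\begin{theorem}\label{thm:lower}
Let $T\leq\pi$ and $r>0$, and let the system start from the vacuum. For all $\epsilon,\Delta,\kappa$ and every drive,
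\begin{equation}\label{Fstar}
\fl\langle\psi_r|\rho(T)|\psi_r\rangle\leq F_*(r):=\left[\int_{-\infty}^{c_r}\sqrt{q_0q_r}\,dy+\sqrt{I_0(c_r)I_r(c_r)}\right]^2<1 .
\end{equation}
Moreover, $F_*(r)\to1/2$ as $r\to\infty$.
\end{theorem}

\begin{pf}
Let $u(y)=\sqrt{q_r(y)/q_0(y)}$ for $y\leq c_r$, and $u(y)=u(c_r)$ for $y>c_r$. This function is positive and nonincreasing. Lemma \ref{lem:monotone} with $\phi=T$ therefore gives $\Tr[\rho(T)u(x)]\leq\int uq_0$. Applying the Cauchy--Schwarz inequality to each eigenvector of $\rho(T)$, we find
\[
\fl\langle\psi_r|\rho(T)|\psi_r\rangle\leq\Tr[\rho(T)u(x)]\,\langle\psi_r|u(x)^{-1}|\psi_r\rangle\leq\int uq_0\,dy\int\frac{q_r}{u}\,dy .
\]
Since $u(c_r)^2=I_r(c_r)/I_0(c_r)$, each of the last two integrals equals the bracket in (\ref{Fstar}). The same relation shows that $q_*=q_r/u^2$ is a probability density. It differs from $q_r$, so $F_*=(\int\sqrt{q_*q_r})^2<1$.

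For the limit, note that $1/2\leq I_r(c_r)/I_0(c_r)\leq1$. The equation for $c_r$ then gives $w_r/2\leq\exp[c_r^2(1-w_r^{-2})]\leq w_r$. Hence $c_r\to-\infty$ and $c_r/w_r\to0$, so that $I_0(c_r)\to1$ and $I_r(c_r)\to1/2$. Finally, $\int\sqrt{q_0q_r}\to0$.
\end{pf}

Strictly below half a period much more can be said when $\epsilon$ is small, even if a displaced target is accepted. Define
\begin{equation}
\fl L_T=\int_0^T\frac{dt}{\cos(t-T/2)}=2\ln\tan\frac{\pi+T}{4},\qquad
C_r=(1+w_r)\sqrt{\frac{\ln(2\cosh^2r)}{2}} .
\end{equation}

\begin{theorem}\label{thm:recoil}
Let $0<T<\pi$, and let the system start from the vacuum. The following hold for all $\epsilon,\Delta,\kappa$ and every drive.

(a) For $r>0$ and complex $\zeta,\xi$, the fidelity $F$ of $\rho(T)$ with $D_a(\zeta)D_b(\xi)\psi_r$ satisfies
\begin{equation}\label{tradeoff}
F\leq\frac{1}{\cosh^2r}+2\sqrt{\epsilon L_T(|\xi|+C_r)} .
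\end{equation}

(b) If $0<\eta\leq1/4$ and $\rho(T)$ is at trace distance greater than $\eta$ from every product of coherent states, then
\begin{equation}\label{phonons}
\Tr[\rho(T)m]\geq\frac{\eta^4}{4\epsilon^2L_T^2}-\frac12 .
\end{equation}
\end{theorem}

\begin{pf}
Take $\phi=(\pi+T)/2$, so that $\sin(\phi-t)=\cos(t-T/2)>0$. By (\ref{beta}), the mean of $x_{\phi-t}$ in the product of coherent states $R(t)|0,0\rangle$ is $\sqrt2M(t)$, where
\[
M(t)=\frac1\epsilon\int_0^t\cos(s-T/2)\,|g(s)|^2ds .
\]
We have $K|0,0\rangle=g|1,1\rangle$ and $n|0,0\rangle=0$. Inequality (\ref{pure}) in the moving frame, followed by the Cauchy--Schwarz inequality, gives
\begin{equation}\label{coherent}
d(\rho(t),R(t)|0,0\rangle)\leq\int_0^t|g|\,ds\leq\sqrt{\epsilon L_TM(t)} .
\end{equation}

Fix $M_0>0$ and put $\eta=\sqrt{\epsilon L_TM_0}$. There are two cases. If $M(T)\leq M_0$, then $\rho(T)$ is within $\eta$ of a product of coherent states. Otherwise $M(t_0)=M_0$ at some time $t_0<T$. We then use (\ref{coherent}) at $t_0$ and lemma \ref{lem:monotone} on $[t_0,T]$. Whatever the drive does after $t_0$, we obtain for all $z\geq0$
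\begin{equation}\label{escaped}
\Prob_{\rho(T)}(x_{\phi-T}\leq\sqrt2M_0-z)\leq\eta+I_0(z).
\end{equation}

For (a), choose $M_0=|\xi|+C_r$. In the first case $F\leq1/\cosh^2r+\eta$, because displacements preserve the Schmidt weights. In the second case take $z=\sqrt{\ln(2\cosh^2r)}$, so that $\sqrt2M_0-z=\sqrt2|\xi|+w_rz$. Let $\Pi$ be the spectral projector of the event in (\ref{escaped}), and let $\psi$ be the displaced target. Its quadrature density is $q_r$ shifted by at most $\sqrt2|\xi|$, so $\|(1-\Pi)\psi\|^2\leq I_0(z)$. Hence
\[
\fl\sqrt F=\|\rho(T)^{1/2}\psi\|\leq\sqrt{\Tr[\rho(T)\Pi]}+\|(1-\Pi)\psi\|\leq\sqrt{\eta+I_0(z)}+\sqrt{I_0(z)} .
\]
Thus $F\leq2\eta+4I_0(z)$, and $I_0(z)\leq e^{-z^2}/2$ gives (\ref{tradeoff}).

For (b), choose $M_0=\eta^2/(\epsilon L_T)$. The hypothesis excludes the first case. By (\ref{escaped}) with $z=0$, the quadrature $x_{\phi-T}$ exceeds $\sqrt2M_0$ with probability at least $1/4$. Therefore $2\langle m\rangle+1\geq\langle x_{\phi-T}^2\rangle\geq M_0^2/2$, which is (\ref{phonons}).
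\end{pf}

\section{Construction of the pulse sequences}
\label{sec:construction}

We first show that nothing limits the speed in the moving frame. We then bring the frame back to its initial position.

Call a unitary $W$ \emph{fast} if there is a sequence of pulses, with durations tending to zero, for which the final state in the moving frame tends to $W\tilde\rho(0)W^\dagger$ for every initial state. Because the evolutions are linear contractions, it suffices to check this on pure Schwartz states. For such contractions, pointwise convergence is metrizable and is preserved by composition. Consequently, products of fast unitaries are fast, and so is every unitary that is a strong limit of fast ones. The same diagonal argument applies when a waiting time tending to zero is inserted between two fast unitaries. This way of organizing small-time limits follows \cite{Beauchard24}.

\begin{theorem}\label{thm:fast}
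Let $\kappa\geq0$. If $\epsilon>0$, every unitary of the two modes is fast. If $\epsilon=0$, for every $r$ there is a fast unitary taking $|0,0\rangle$ to $\psi_r$.
\end{theorem}

The proof combines several known ideas. Step 1 is the optomechanical geometric phase of Khosla \etal \cite{Khosla13}. Steps 2 and 3 use the fast dilations of Beauchard and Pozzoli \cite{Beauchard24}. Step 4 amplifies the cubic term by mechanical squeezing, as proposed by Lemonde, Didier and Clerk \cite{Lemonde16}, except that here the laser itself supplies the squeezing. Step 5 is a version of the Lloyd--Braunstein universality criterion \cite{Lloyd99}, which we prove by isolating transitions in the spirit of \cite{Boscain12}.

\begin{pf}
Put $\nu=\sqrt2\epsilon$. Up to an irrelevant constant,
\[
K=K_0+2(X\,\mathrm{Re}\,g+P\,\mathrm{Im}\,g)\,x,\qquad K_0=\frac{p^2+x^2}{2}-\nu nx .
\]
Below, $\psi$ is a fixed normalized Schwartz function. In each limit the duration $\tau$ tends to zero, and we give a path $\chi$ for which the integrand of (\ref{pure}) stays bounded. The error is then $O(\tau)$. Steps 1--3 hold for all $\epsilon\geq0$.

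\emph{Step 1: the gates $e^{isXx}$, $e^{isPx}$ and $e^{isx^2}$.}
Let $h$ be a real pulse on $(0,1)$ with integral one. Take $g(t)=-sh(t/\tau)/(2\tau)$ and
\[
\chi(t)=\exp\left(isXx\int_0^{t/\tau}h\right)\psi .
\]
Then $i\dot\chi-K\chi=-K_0\chi$, and $\chi$ stays in a bounded subset of the Schwartz space. So $e^{isXx}$ is fast for every real $s$. An imaginary pulse gives $e^{isPx}$. The Weyl relation
\begin{equation}\label{weyl}
e^{isXx}e^{iPx}e^{-isXx}e^{-iPx}=e^{-isx^2}
\end{equation}
gives the third gate.

\emph{Step 2: mechanical squeezing.}
For $\lambda>0$ let $(S_\lambda\psi)(X,x)=\lambda^{-1/2}\psi(X,x/\lambda)$. Put $\ell(t)=1+(\lambda-1)t/\tau$ and $c=\dot\ell/\ell$, so that $\dot c=-c^2$. For $\chi=e^{icx^2/2}S_\ell\psi$ we have
\[
i\dot\chi=e^{icx^2/2}\,\frac{c^2x^2+c(xp+px)}{2}\,S_\ell\psi .
\]
Since $e^{-icx^2/2}pe^{icx^2/2}=p+cx$, it follows that
\[
i\dot\chi-K_0\chi=-e^{icx^2/2}K_0S_\ell\psi .
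\]
The norm of this vector is bounded independently of $\tau$, and $\|n\chi\|=\|n\psi\|$. Thus applying $e^{ic(0)x^2/2}$, waiting for a time $\tau$, and applying $e^{-ic(\tau)x^2/2}$ gives $S_\lambda$ in the limit. Hence $S_\lambda$ is fast.

\emph{Step 3: rotations and two-mode squeezing.}
Applying $S_\lambda$, waiting, and applying $S_\lambda^{-1}$ amounts to evolving with
\begin{equation}\label{scaled}
S_\lambda^{-1}K_0S_\lambda=\frac{p^2}{2\lambda^2}+\frac{\lambda^2x^2}{2}-\nu\lambda nx
\end{equation}
and with the same loss term. For $s>0$, let $\lambda\to0$ and take $\tau=s\lambda^2$ and $\chi=e^{-itp^2/(2\lambda^2)}\psi$. This path is bounded in the Schwartz space, so $e^{-isp^2/2}$ is fast. For $0<\varphi<\pi$ we have, up to a phase,
\[
e^{-i\varphi m}=e^{-i\tan(\varphi/2)x^2/2}\,e^{-i(\sin\varphi)p^2/2}\,e^{-i\tan(\varphi/2)x^2/2},
\]
because both sides act in the same way on $x$ and $p$. By periodicity, $e^{ism}$ is fast for all real $s$, and conjugation gives $e^{isXp}$.

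The gates $e^{isXp}$ and $e^{isPx}$ act on wave functions as the two elementary shears of the $(X,x)$ plane. They generate all linear changes of variables of determinant one. One of these is the quarter turn, which exchanges $n$ and $m$, so $e^{isn}$ is fast. Another is $e^{r(a^\dagger b^\dagger-ab)}=e^{-ir(Xp+Px)}$. In view of (\ref{target}), this proves the statement for $\epsilon=0$.

\emph{Step 4: nonlinear gates.}
Now let $\epsilon>0$ and $s>0$. In (\ref{scaled}) let $\lambda\to\infty$, and take $\tau=s/(\nu\lambda)$ and
\[
\chi(t)=e^{-it\lambda^2x^2/2}\,e^{it\nu\lambda nx}\psi .
\]
The integrand of (\ref{pure}) is
\[
\frac{1}{2\lambda^2}\left\|(p-t\lambda^2x+t\nu\lambda n)^2\psi\right\|+\kappa\|n\psi\| .
\]
It is bounded, because $t\lambda^2\leq s\lambda/\nu$ and $t\nu\lambda\leq s$. Removing the factor $e^{-i\tau\lambda^2x^2/2}$ by step 1 shows that $e^{isnx}$ is fast. Mechanical rotations then give $e^{isnx}$ and $e^{isnp}$ for all real $s$. Relation (\ref{weyl}), with $nx$ and $np$ in place of $Xx$ and $Px$, gives $e^{isn^2}$. The quarter turn gives $e^{ism^2}$.

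\emph{Step 5: all unitaries.}
Let $\mathcal G$ be the group of unitaries that are fast together with their inverses. It is strongly closed in the unitary group, and it contains $e^{isA}$ for $A=n,m,n^2,m^2,Xx,nx$. Call a symmetric operator $A$ on the finite linear combinations of number states \emph{tangent} if there are $V(s)\in\mathcal G$ with $V(s)\psi=\psi+isA\psi+o(s)$ for every such combination $\psi$. Multiplying and reparametrizing the families $V(s)$ shows that the tangent operators form a real vector space. This space is invariant under conjugation by diagonal elements of $\mathcal G$.

Let $\mathcal Z\subset\mathcal G$ be a group of diagonal unitaries, and let $A$ be $Xx$ or $nx$. Conjugation by $Z\in\mathcal Z$ multiplies the entry $A_{uv}$ by the character $Z_u\bar Z_v$. Suppose that some nonzero entry $A_{uv}$ shares its character with no other nonzero entry. We claim that $\mathcal G$ then contains the group $SU(2)$ acting on the number states $u,v$ and fixing all the others.

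To see this, let $E$ be spanned by finitely many number states, including $u$ and $v$, and let $z$ be complex. Only finitely many nonzero entries of $A$ have a row or column in $E$. Distinct characters are linearly independent. There is therefore a finite sum $A'=\sum c_ZZAZ^{-1}$ in which $A'_{uv}=z$ and the rest of these entries vanish. The operator $\sum2\,\mathrm{Re}(c_Z)ZAZ^{-1}$ is tangent, and on $E$ it agrees with $B=z|u\rangle\langle v|+\bar z|v\rangle\langle u|$. Let $V(s)$ be a corresponding family. Since $e^{isB}$ preserves the finite-dimensional space $E$, a telescoping sum gives $V(1/l)^l\to e^{iB}$ on $E$. Letting $E$ grow shows that $e^{iB}\in\mathcal G$, which proves the claim.

Apply the claim to $A=Xx$, with $\mathcal Z$ generated by the exponentials of $n,n^2,m,m^2$. The nonzero entries join $|j,k\rangle$ to $|j',k'\rangle$ with $|j'-j|=|k'-k|=1$. The character determines $j'-j$, $j'^2-j^2$, $k'-k$ and $k'^2-k^2$, and hence the entry. So all these pairs are linked by a copy of $SU(2)$. The links connect any two states with the same parity of $j+k$.

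In particular, the unitaries $\exp[is(|1,0\rangle\langle1,0|-|0,1\rangle\langle0,1|)]$ belong to $\mathcal G$. Add them to $\mathcal Z$, and take $A=nx$ and the transition $|1,0\rangle\to|1,1\rangle$. The exponentials of $m$ and $m^2$ distinguish it from all transitions except $|j,0\rangle\to|j,1\rangle$, and the new unitaries single out $j=1$. This link joins the two parity classes.

The graph of links is now connected. The copies of $SU(2)$ on the edges of a finite connected graph generate the special unitary group of the span of its vertices. The union of these groups is strongly dense in the full unitary group, which therefore equals $\mathcal G$.
\end{pf}

The pulses just constructed leave a large recoil. We can remove it because the state in the moving frame responds to $\int|g|$, whereas the frame responds to $\int|g|^2$. A narrow pulse can thus move the frame by a prescribed amount while hardly affecting the state. To avoid photon loss during this operation, we store the state in the mirror.

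\begin{theorem}\label{thm:upper}
Let $T>\pi$, $\epsilon>0$ and $\kappa\geq0$, and let $\Delta$ be real. For every unitary $W$ of the two modes, every finite-dimensional subspace $E$ and every $\delta>0$, there is a smooth drive such that the solution of (\ref{master}) satisfies
\[
d(\rho(T),W\rho(0)W^\dagger)<\delta
\]
for all initial states supported in $E$. In particular, every $\psi_r$ can be prepared from the vacuum in time $T$ with fidelity arbitrarily close to one.
\end{theorem}

\begin{pf}
Choose $\gamma$ with $\pi/2<\gamma<\min(\pi,T/2)$. The times $t_1=T/2-\gamma$, $t_2=T/2$ and $t_3=T/2+\gamma$ lie in $(0,T)$. The numbers $e^{it_j}$ span the complex plane over the reals, and
\begin{equation}\label{null}
e^{it_1}+2|\cos\gamma|\,e^{it_2}+e^{it_3}=0 .
\end{equation}

Let $l=\dim E$, and let $W_1$ be a unitary mapping $E$ onto the span of $|0,0\rangle,\ldots,|0,l-1\rangle$. Put $W_2=WW_1^{-1}e^{iTm}$. By theorem \ref{thm:fast}, there is a pulse on $(0,\tau_1)$ implementing $W_1$ on $E$ with error below $\delta/4$. There is also a pulse on $(T-\tau_2,T)$ implementing $W_2$ on $W_1E$ with error below $\delta/4$. These errors are uniform because the subspaces are finite-dimensional. We may require $\tau_1,\tau_2<t_1$ and $l(\tau_1+\tau_2)<\delta/4$. These two pulses are now fixed.

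Let $h$ be a smooth, real, even function supported in $(-1,1)$, with $\int h^2=1$. Between the two pulses take
\begin{equation}\label{kicks}
g(t)=\sum_{j=1}^3\sqrt{\frac{c_j}{\mu}}\;h\!\left(\frac{t-t_j}{\mu}\right),
\end{equation}
where $\mu>0$ is so small that all five supports are disjoint. By (\ref{beta}), $\beta(T)=0$ exactly when $\int_0^Te^{it}|g|^2dt=0$. The contribution of (\ref{kicks}) to this integral is
\[
\left(\int\cos(\mu s)\,h(s)^2ds\right)\sum_{j=1}^3c_je^{it_j},
\]
and the prefactor tends to one as $\mu\to0$. So the condition $\beta(T)=0$ is a linear equation with real solutions $c_j$ that stay bounded as $\mu\to0$. When it holds, (\ref{theta}) reads $\theta(T)=\Delta\,T+2\int_0^T|g|^2dt$.

By (\ref{null}), we may add to $(c_1,c_2,c_3)$ any multiple of the positive vector $(1,2|\cos\gamma|,1)$. A bounded multiple makes all the $c_j$ positive and makes $\theta(T)$ an integer multiple of $2\pi$. Since also $\alpha(T)=0$, we then have $R(T)=1$.

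It remains to bound the effect of (\ref{kicks}) in the moving frame. For a unit vector $\psi\in E$, take $\chi(t)=e^{-i(t-\tau_1)m}W_1\psi$ on $[\tau_1,T-\tau_2]$. Then $n\chi=0$ and
\[
\|i\dot\chi-K\chi\|=|g|\,\|(b+b^\dagger)\chi\|\leq2\sqrt l\,|g| .
\]
The integral of the right side is $O(\sqrt\mu)$, so it is below $\delta/4$ for small $\mu$. The vector $\chi(T-\tau_2)$ is within $l(\tau_1+\tau_2)<\delta/4$ of $e^{-iTm}W_1\psi$, which $W_2$ maps to $W\psi$. The evolution is a contraction, so the total error is at most the sum of the four errors. Mixed states follow by convexity.
\end{pf}

Theorems \ref{thm:lower} and \ref{thm:upper} together show that, for each $r>0$, the vacuum can be steered arbitrarily close to $\psi_r$ if and only if $T>\pi$. The minimum time $\pi$ is thus an infimum that is not attained, and it does not depend on $r$, $\epsilon$, $\Delta$ or $\kappa$.

We finally return to shorter times. By (\ref{tradeoff}), a fidelity of at least $F>1/\cosh^2r$ with a displaced target at a time $T<\pi$ requires
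\begin{equation}\label{minrecoil}
|\xi|\geq\frac{(F-1/\cosh^2r)^2}{4\epsilon L_T}-C_r .
\end{equation}
The order $1/\epsilon$ is the correct one.

\begin{theorem}\label{thm:match}
Fix $r>0$, $T>0$, $F<1$, $\Delta$ and $\kappa$. There is a constant $C$ such that, for all sufficiently small $\epsilon>0$, some drive takes the vacuum in time $T$ to a state having fidelity at least $F$ with $D_b(\xi)\psi_r$, where $|\xi|\leq C/\epsilon$.
\end{theorem}

\begin{pf}
The vacuum is stationary while $g=0$. By theorem \ref{thm:fast}, there is therefore a pulse $g$ on $(0,T)$ for which the moving-frame solution $\sigma(t)$ with $\epsilon=0$ ends with fidelity greater than $F$ with $\psi_r$. Keep this pulse fixed. Since $\sigma$ is regular, (\ref{duhamel}) gives, for $\epsilon>0$,
\[
\|\tilde\rho(T)-\sigma(T)\|_1\leq\epsilon\int_0^T\|[n(b+b^\dagger),\sigma]\|_1\,dt=O(\epsilon).
\]
Now replace $g$ by $e^{-i\theta(T)}g$. This leaves $\beta$ and $\theta$ unchanged and conjugates $\tilde\rho(T)$ by $e^{-i\theta(T)n}$, which cancels the rotation in $R(T)$. What remains is the displacement $\xi=\beta(T)$, and (\ref{beta}) gives $|\xi|\leq\epsilon^{-1}\int_0^T|g|^2dt$.
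\end{pf}

\section{Examples and discussion}
\label{sec:examples}

The first example of \cite{Stefanatos17} has $G=1$, $T=\pi$ and $r=1.8990$, so it lies exactly at the threshold. Its control satisfies $|g|=1$ throughout. By (\ref{beta}), it leaves a recoil $|\beta(T)|=2/\epsilon$, which corresponds to $4/\epsilon^2$ phonons. For this $r$ we have $c_r\approx-1.10$ and $F_*\approx0.73$. No drive of the same duration, however strong, prepares the undisplaced target with a higher fidelity. After any increase of the duration, every fidelity below one becomes attainable, and for every $r$.

The second example has $G=2$, $T=\pi/2$ and $r=0.8336$. Here $L_T\approx1.763$ and $C_r\approx2.158$, and (\ref{tradeoff}) gives
\[
F\leq0.535+4\sqrt\epsilon
\]
for the undisplaced target. Leaving the laser off already gives $0.534$. If a displacement is accepted, (\ref{minrecoil}) shows that a fidelity of $0.99$ requires $|\xi|\geq0.029/\epsilon-2.2$.

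These statements do not contradict \cite{Stefanatos17}. A displacement is a local unitary and does not change the entanglement, so the squeezing found there is produced, for small $\epsilon$, around a moving mirror. What theorem \ref{thm:recoil}(b) adds is that no pulse design avoids the motion. At a fixed $T<\pi$, every state prepared from the vacuum at a fixed positive distance from the separable states carries at least of order $(\omega_m/g_0)^2$ phonons as $g_0\to0$.

The lower bounds depend on the laser being the only actuator. Suppose that an unrestricted external force can also be applied, in order to subtract the mean kick as suggested in \cite{Bennett18}. Adding $\epsilon|\alpha|^2(b+b^\dagger)$ to (\ref{H}) then keeps $\beta=0$ and $\theta=\Delta\,t$. Theorem \ref{thm:fast} now applies directly in the laboratory, and the minimum time drops from $\pi$ to zero. By contrast, instantaneous operations on the light alone do not remove the obstruction. They leave the probabilities in lemma \ref{lem:monotone} unchanged, so (\ref{Fstar}) still holds when any finite number of cavity channels is inserted in the evolution.

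Theorem \ref{thm:upper} describes what the model (\ref{master}) permits in principle. Its proof uses nested limits and gives no useful bound on the laser power or bandwidth. It also uses the absence of mechanical noise, since step 4 squeezes the mirror strongly and the state is stored there for more than half a period.

\section{Conclusion}
\label{sec:conclusion}

We have determined the minimum time for approximate control of a cavity mode and an undamped mirror by an unrestricted laser drive, without linearizing their interaction. Up to half a mechanical period, the one-sided radiation force keeps the vacuum from being steered arbitrarily close to any two-mode squeezed vacuum with $r>0$. Beyond half a period, every unitary can be approximated, even in a lossy cavity. For weak coupling, faster preparation is possible at the price of a recoil of order $\omega_m/g_0$. We have not determined whether the bound $F_*(r)$ is tight at $T=\pi$. It also remains to find the least drive strength needed for a given accuracy above the threshold, and the fidelity that can be reached there in the presence of mechanical noise.

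\end{document}
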